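\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\Chat}{\widehat C}
\newcommand{\Cad}{\widehat C_{\rm ad}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Exact Exponents of Optimal Stabilization Prefactors\\
and Fast Controls for Linear It\^o Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $dx=(Ax+Bu)\,dt+\sum_j(F_jx+G_ju)\,dW_j$ be a finite-dimensional
system with constant coefficients that can be stabilized in mean square
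at every decay rate. Let $\Chat(\delta)$ be the infimum, over constant
state feedbacks, of the constants $C$ in
$(\E|x(t)|^2)^{1/2}\le Ce^{-\delta t}|x(0)|$.
We prove that $\Chat(\delta)\asymp\delta^\alpha$ as $\delta\to+\infty$,
and we identify $\alpha$ for every such system. It is read off from the
largest weighted flag of $\R^n$ satisfying explicit inequalities built
from the coefficients. Arbitrary adapted controls do not improve this
order. A second flag of the same kind governs fast controls: for each
initial state $\xi\ne0$, the least $L^2$ norm of a null control in time
$T\downarrow0$ is asymptotic to a positive constant times $T^{-w(\xi)}$,
where $w(\xi)$ is the weight of $\xi$. Without noise, we recover the
exponents $\mu-1$ of Quan and Wang and $\mu-\frac12$ of Seidman, where
$\mu$ is the largest controllability index. With noise, $\alpha$ is
always rational, and every rational number $\alpha\ge\frac52$ occurs.
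\end{abstract}

\section{Introduction}

We study the linear It\^o system
\begin{equation}\label{eq:system}
 dx=(Ax+Bu)\,dt+\sum_{j=1}^d(F_jx+G_ju)\,dW_j,
 \qquad x(0)=\xi\in\R^n.
\end{equation}
Here $A,F_j\in\R^{n\times n}$ and $B,G_j\in\R^{n\times m}$ are constant,
and $(W_1,\dots,W_d)$ is a standard Brownian motion. A \emph{control} is
a progressively measurable process with $\E\int_0^T|u|^2dt<\infty$ for
all $T$. We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for
the operator norm.

\vskip 5pt
\noindent{\bf Motivation and significance}
For $\delta>0$ and the feedback $u=Kx$, set
\[
 C(\delta,K):=\sup_{|\xi|=1}\sup_{t\ge0}e^{\delta t}
 \bigl(\E|x(t)|^2\bigr)^{1/2},
 \qquad
 \Chat(\delta):=\inf_{K\in\R^{m\times n}}C(\delta,K).
\]
The \emph{optimal stabilization prefactor} $\Chat(\delta)$ is the
overshoot that must be accepted in return for the rate $\delta$. We also
consider its analogue for general controls, and the cost of null
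controls:
\begin{align*}
 \Cad(\delta)&:=\sup_{|\xi|=1}\inf_u\sup_{t\ge0}e^{\delta t}
 \bigl(\E|x(t)|^2\bigr)^{1/2},\\
 N(T,\xi)&:=\inf\Bigl\{\Bigl(\E\int_0^T|u|^2dt\Bigr)^{1/2}:
 x(T)=0\ \text{a.s.}\Bigr\}.
\end{align*}
Clearly $1\le\Cad\le\Chat$.

Suppose that there is no noise and that $(A,B)$ is controllable, with
largest controllability index $\mu$. Quan and Wang~\cite{QW} introduced
$\Chat$ in this setting and proved $\Chat(\delta)\asymp\delta^{\mu-1}$.
Seidman~\cite{Seidman} had shown that $\sup_{|\xi|=1}N(T,\xi)$ is
asymptotic to a constant times $T^{-(\mu-1/2)}$. Thus one structure, the
Brunovsk\'y chains, determines both orders.

We ask which structure plays this role for \eqref{eq:system}. The
difficulty is that removing one component of the state injects noise into
others. These must be removed in turn, and they may send noise back to
the first. A slow motion accumulates noise through the state, while a
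fast one creates noise through the large controls it needs. The costs of
the different directions therefore depend on one another, and the best
speed for a direction may be a higher power of $\delta$.

\vskip 5pt
\noindent{\bf Main results}
Define subspaces by $\V_0:=\{0\}$ and
\[
 \V_{k+1}:=\V_k+\{Ax+Bu:\ x\in\V_k,\ u\in\R^m,\
 F_jx+G_ju\in\V_k\ \text{for all }j\}.
\]
Our standing hypothesis is the Kalman-type condition
\begin{equation}\label{eq:R}
 \V_n=\R^n.\tag{R}
\end{equation}
It holds exactly when $\Chat(\delta)<+\infty$ for every $\delta$; see
Proposition~\ref{prop:criterion}.

A \emph{weight} is a function $w:\R^n\to[-\infty,+\infty)$ such that
\[
 w(0)=-\infty,\qquad w(cx)=w(x)\ \ (c\ne0),\qquad
 w(x+y)\le\max\{w(x),w(y)\}.
\]
Its sublevel sets form a flag of subspaces, so it takes finitely many
values. We call $w$ \emph{finite} if $w(x)>-\infty$ for $x\ne0$. The
\emph{matrix} of a finite weight is the symmetric matrix $\Lambda$ such
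that, for each $r$, the space $\{w\le r\}$ is spanned by the eigenvectors
of $\Lambda$ with eigenvalue at most $r$.

A \emph{chain} is a sequence $\gamma=(x_k,u_k)_{k\in\Z}$ in
$\R^n\times\R^m$ that vanishes for all sufficiently negative $k$ and
satisfies
\[
 x_{k+1}=Ax_k+Bu_k,\qquad k\in\Z.
\]
Put $\chi(v):=0$ for $v\ne0$ and $\chi(0):=-\infty$. Given
$a,b\in[-\infty,+\infty)$ and a weight $w$, let
\[
 \omega_w^{a,b}(x,u):=\max\Bigl\{a+\chi(x),\ b+\chi(u),\
 \max_{1\le j\le d}w(F_jx+G_ju)\Bigr\}.
\]
The \emph{price} of $\gamma$ at \emph{speed} $\ell\ge1$ is
\begin{equation}\label{eq:price}
 \pi_w^{a,b}(\gamma,\ell):=\sup_{k\in\Z}
 \Bigl[\omega_w^{a,b}(x_k,u_k)-\bigl(k+\tfrac12\bigr)\ell\Bigr].
\end{equation}
We say that $w$ is \emph{$(a,b)$-admissible} if
\begin{equation}\label{eq:admissible}
 w(x_0)\le\pi_w^{a,b}(\gamma,\ell)
 \qquad\text{for every chain $\gamma$ and every $\ell\ge1$.}
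\end{equation}
Informally, a chain describes a motion that removes $x_0$ in time
$\delta^{-\ell}$, and its $k$th term has $L^2$ size
$\delta^{-(k+1/2)\ell}$. The state is charged $\delta^a$, the control is
charged $\delta^b$, and the injected noise is charged according to $w$
itself. Weights are ordered pointwise.

\begin{theorem}\label{thm:prefactor}
Assume \eqref{eq:R}. There is a largest $(\frac12,-\infty)$-admissible
weight $w_{\rm s}$. The number
\[
 \alpha:=\max\Bigl\{0,\ \max_{x\in\R^n}w_{\rm s}(x)\Bigr\}
\]
is rational, and there are $c_0,C_0,\delta_0>0$, determined by the
coefficients of \eqref{eq:system}, for which
\begin{equation}\label{eq:main}
 c_0\,\delta^\alpha\le\Cad(\delta)\le\Chat(\delta)\le C_0\,\delta^\alpha,
 \qquad\delta\ge\delta_0.
\end{equation}
\end{theorem}

\begin{remark}
$(i)$ The definition of $\alpha$ involves only linear relations among the
coefficients. It is unchanged by changes of coordinates, by preliminary
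feedback, and by multiplying any pair $(F_j,G_j)$ by a nonzero number. In
particular, the order of the overshoot does not depend on the intensity
of the noise. Conversely, \eqref{eq:main} recovers $\alpha$ as the limit
of $\log\Chat(\delta)/\log\delta$.

$(ii)$ The proof has two main steps. We first identify the growth orders
of the solution of a Riccati equation. The chains that realize them are
the constant terms of Puiseux expansions of the optimal closed-loop
modes. We then bound the peak of the optimal closed loop by its integral
cost, with a constant independent of the gain.
\end{remark}

The same inequalities, with another choice of $(a,b)$, describe fast
controls.

\begin{theorem}\label{thm:fast}
Assume \eqref{eq:R}. There is a largest $(0,0)$-admissible weight
$w_{\rm c}$. Its values at nonzero vectors are rational and at least
$\frac12$. Let $\Lambda$ be its matrix. There are a positive definite
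matrix $\Gamma$ and a number $\theta>0$ such that, uniformly in
$\xi\ne0$,
\begin{equation}\label{eq:fast}
 N(T,\xi)^2=\bigl(1+O(T^\theta)\bigr)
 \ip{\Gamma T^{-\Lambda}\xi}{T^{-\Lambda}\xi},\qquad T\downarrow0.
\end{equation}
In particular, with $\beta:=\max w_{\rm c}$, the limits
\[
 \lim_{T\downarrow0}T^{w_{\rm c}(\xi)}N(T,\xi)\quad(\xi\ne0),
 \qquad
 \lim_{T\downarrow0}T^\beta\sup_{|\xi|=1}N(T,\xi)
\]
exist in $(0,+\infty)$.
\end{theorem}

Thus the flag $w_{\rm c}$ determines the order of the cost in every
direction, and is determined by these orders. Our last theorem shows
that, above a fixed threshold, rationality is the only restriction on the
exponents.

\begin{theorem}\label{thm:values}
Let $r\ge2$ be rational. There is a system \eqref{eq:system} satisfying
\eqref{eq:R} with $d=2$ and $\beta=r$. There is also one with $d=2$,
$G_1=G_2=0$, and $\alpha=r+\frac12$. The dimensions depend on $r$.
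\end{theorem}

\begin{remark}
If \eqref{eq:R} fails but the system is mean-square stabilizable, the
achievable rates have a finite endpoint. Remark~\ref{rem:finite} shows
that $\Chat$ obeys a rational power law there too. We do not obtain a
structural formula for that exponent. Nor do we prove that
$\delta^{-\alpha}\Chat(\delta)$ converges in
Theorem~\ref{thm:prefactor}.
\end{remark}

\noindent{\bf Related work}
The closest results are the deterministic theorems of \cite{QW,Seidman}.
Unavoidable peaking goes back to Izmailov~\cite{Izmailov}; see also
\cite{SK}. Huang, Quan, and Wang~\cite{HQW} studied $\Chat$ for
Schr\"odinger equations.

For It\^o systems, Buckdahn, Quincampoix, and Tessitore~\cite{BQT} and
Goreac~\cite{Goreac} characterized approximate controllability by
invariant subspaces. L\"u and Wang~\cite{LW} recently gave a Kalman-type
classification that includes exact null controllability. Condition
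\eqref{eq:R} is a criterion of this kind, and we claim no novelty for it.
S\^irbu and Tessitore~\cite{ST} characterized null controllability by a
singular Riccati equation. We know of no earlier determination of the
order of $\Chat(\delta)$, or of $N(T,\xi)$, for an arbitrary given system
\eqref{eq:system}.

Several of our tools have precedents. The Riccati theory is
classical~\cite{Wonham,AZ}. Chains are related to the impulsive
trajectories of singular control~\cite{HS}, and peaking under cheap
control was studied in \cite{FG}. Puiseux expansions of value functions
were used for stochastic games by Bewley and Kohlberg~\cite{BK}. The
passage from matrix inequalities to inequalities between exponents is in
the spirit of \cite{AGS}. The dilation in Section~\ref{sec:fast} recalls
Korobov's controllability function~\cite{Korobov}.

Section~\ref{sec:prelim} collects the tools. The three theorems are
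proved in Sections~\ref{sec:prefactor}--\ref{sec:values}.
Section~\ref{sec:examples} computes two examples, and standard auxiliary
arguments are deferred to Section~\ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

We write $|x|_P^2:=\ip{Px}{x}$ and use $\preceq$ for the order of
symmetric matrices. The symbols $\lesssim$ and $\asymp$ denote estimates
for large $\delta$, with constants independent of $\delta$.

\subsection{The Riccati equation}

For a symmetric matrix $P$, put
\[
 h_P(x,u):=2\ip{Px}{Ax+Bu}+\sum_{j}\ip{P(F_jx+G_ju)}{F_jx+G_ju}.
\]
If $P(t)$ is deterministic and $C^1$, It\^o's formula gives, for every
control and almost every $t$,
\begin{equation}\label{eq:ito}
 \frac d{dt}\E\ip{Px}{x}=\E\bigl[h_P(x,u)+\ip{\dot Px}{x}\bigr].
\end{equation}

\begin{proposition}\label{prop:criterion}
If \eqref{eq:R} holds, then for each $\delta>0$ there are $P\succ0$ and
$K$ with
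\begin{equation}\label{eq:lyap}
 h_P(x,Kx)+2\delta|x|_P^2<0,\qquad x\ne0,
\end{equation}
and hence $\Chat(\delta)<+\infty$. If \eqref{eq:R} fails, then
$\Cad(\delta)=+\infty$ for large $\delta$, and $N(T,\xi)=+\infty$ for all
$T>0$ and $\xi\notin\V_n$.
\end{proposition}

Given $S\in\R^{n\times n}$ and $q>0$, let
\[
 H_P(x,u):=h_P(x,u)+2\ip{Px}{Sx}+q|x|^2+|u|^2.
\]
A symmetric $P$ is a \emph{subsolution} for $(S,q)$ if $H_P\ge0$
everywhere. It is a \emph{supersolution} if $P\succeq0$ and there is $K$
with $H_P(x,Kx)\le0$ for all $x$. It is a \emph{solution} if it is both.

\begin{lemma}\label{lem:riccati}
Every subsolution is $\preceq$ every supersolution. If a supersolution
exists, there is a unique solution $P$. It is positive definite, and
there is a unique gain $K$ with $H_P(x,Kx)=0$ for all $x$.
\end{lemma}

Both statements are proved in Section~\ref{sec:appendix}. From now on we
assume \eqref{eq:R}, except in Remark~\ref{rem:finite} and the appendix.
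A large multiple of the matrix in \eqref{eq:lyap} is a supersolution for
$(\delta I,q)$. Let $P(\delta,q)$ be the corresponding solution. Then
\begin{equation}\label{eq:monotone}
 \begin{gathered}
 P(\delta,q)\text{ is nondecreasing in $\delta$ and in $q$},\\
 q^{-1}P(\delta,q)\text{ is nonincreasing in $q$}.
 \end{gathered}
\end{equation}
Indeed, a supersolution remains one when $\delta$ or $q$ is decreased,
and $(q'/q)P(\delta,q)$ is a supersolution for $(\delta I,q')$ if
$q'\ge q$.

\subsection{Semialgebraic functions and weights}

We use two standard facts~\cite{BCR}. By the Tarski--Seidenberg theorem,
a function whose graph is defined by polynomial inequalities and
quantifiers over real variables is semialgebraic. This applies to
$P(\delta,q)$ and its gain. Also, a semialgebraic function of one
variable has, for large $\delta$, a convergent Puiseux expansion
$\sum_{i\ge i_0}c_i\delta^{-i/p}$ with an integer $p\ge1$. We call $c_0$
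its \emph{constant term}. Unless the function eventually vanishes, it is
asymptotic to a nonzero multiple of a rational power of $\delta$. If
$c_0\ne0$, its modulus is $\gtrsim1$.

For an integer $\sigma\ge0$ and $\delta\ge1$, let
$P_\sigma(\delta):=P(\delta,\delta^{2\sigma})$, with gain
$K_\sigma(\delta)$. Define $w_\sigma(0):=-\infty$, and define
$w_\sigma(x)\in\mathbb Q$ for $x\ne0$ by
\[
 |x|_{P_\sigma(\delta)}\asymp\delta^{w_\sigma(x)}.
\]
By the triangle inequality, $w_\sigma$ is a finite weight.

\begin{lemma}\label{lem:scaling}
Let $\Lambda$ be the matrix of $w_\sigma$. Then
$\delta^{-\Lambda}P_\sigma(\delta)\delta^{-\Lambda}$ converges to a
positive definite matrix $\Pi$ as $\delta\to+\infty$.
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of $\Lambda$, the entries of this matrix are
semialgebraic, and they are bounded by the Cauchy--Schwarz inequality. So
a limit $\Pi\succeq0$ exists. From
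$P_\sigma(2\delta)\succeq P_\sigma(\delta)$ we get
$2^\Lambda\Pi2^\Lambda\succeq\Pi$. Hence $\ker\Pi$ is invariant under
$2^{-\Lambda}$. If this kernel were nontrivial, it would contain an
eigenvector $x$ of $\Lambda$. The eigenvalue of $x$ is $w_\sigma(x)$, so
$\ip{\Pi x}{x}=\lim\delta^{-2w_\sigma(x)}|x|_{P_\sigma(\delta)}^2>0$, a
contradiction.
\end{proof}

Let $e_1,\dots,e_n$ be such an eigenbasis. The lemma gives, uniformly in
$v\in\R^n$,
\begin{equation}\label{eq:diagonal}
 |v|_{P_\sigma(\delta)}\asymp\max_i\delta^{w_\sigma(e_i)}|\ip v{e_i}|.
\end{equation}
Moreover, $w_\sigma(v)=\max\{w_\sigma(e_i):\ip v{e_i}\ne0\}$ for $v\ne0$.

\subsection{Two matrix estimates}

The first estimate is proved in Section~\ref{sec:appendix}.

\begin{lemma}\label{lem:dissipative}
Let $M$ be an invertible operator on an $n$-dimensional complex Hilbert
space, with $\operatorname{Re}\ip{Mx}{x}\le0$ for all $x$. Let
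$0<a\le b$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On an invariant subspace where all eigenvalues have moduli in
$[a,b]$, the norms of $M$ and $M^{-1}$ are at most $2nb$ and $2n/a$,
respectively.
\item If no eigenvalue has modulus in $(a,b)$ and $b\ge400n^2a$, the
spectral projection for the eigenvalues of modulus at most $a$ has norm
at most $2$.
\end{enumerate}
\end{lemma}

The second estimate compares peaks with time averages, and does not use
\eqref{eq:R}. Fix $\delta$ and $K$. On symmetric matrices with the
Frobenius norm, define $\cL$ by
$\ip{\cL(X)x}{x}=h_X(x,Kx)+2\delta\ip{Xx}{x}$. By \eqref{eq:ito}, the
closed loop satisfies
\begin{equation}\label{eq:semigroup}
 \ip{e^{t\cL}(X)\xi}{\xi}=e^{2\delta t}\,\E\ip{Xx(t)}{x(t)}.
\end{equation}
Put $\varphi_\xi(t):=e^{2\delta t}\E|x(t)|^2$ and
\[
 \mathcal A(\delta,K):=\sup_{|\xi|=1,\,t>0}\frac1t\int_0^t\varphi_\xi(s)\,ds,
 \qquad
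 \mathcal K(\delta,K):=\sup_{\operatorname{Re}z>0}
 \operatorname{Re}z\,\norm{(z-\cL)^{-1}},
\]
where the resolvent norm is $+\infty$ on the spectrum.

\begin{lemma}\label{lem:kreiss}
The quantities $C(\delta,K)^2$, $\mathcal A(\delta,K)$, and
$\mathcal K(\delta,K)$ are comparable, with constants depending only on
$n$.
\end{lemma}

\begin{proof}
Clearly $\mathcal A\le C^2$. If $\mathcal A<\infty$, then
$\int_0^\infty e^{-\rho t}\varphi_\xi\,dt\le\mathcal A/\rho$ for $\rho>0$
and $|\xi|=1$. By \eqref{eq:semigroup},
$|\ip{e^{t\cL}(X)\xi}{\xi}|\le\norm X\varphi_\xi(t)$. Polarization and
the Laplace formula for the resolvent give
$\mathcal K\le c_n\mathcal A$. Finally, the Kreiss matrix theorem
\cite[Theorem~18.5]{TE} states that
$\sup_t\norm{e^{t\cL}}\le e\nu\mathcal K$ in dimension $\nu$. Here
$\nu=n(n+1)/2$, and $C^2=\sup_t\norm{e^{t\cL}(I)}$.
\end{proof}

\begin{remark}\label{rem:finite}
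Suppose that \eqref{eq:R} fails and that $\Chat(\delta)<+\infty$ for some
$\delta>0$. The supremum $\delta_*$ of such $\delta$ is finite by
Proposition~\ref{prop:criterion}. On $(0,\delta_*)$, the function
$\Chat^2\ge1$ is comparable to the semialgebraic function
$\inf_K\mathcal K(\delta,K)$. Hence, as $\delta\uparrow\delta_*$,
$\Chat(\delta)$ is comparable to $(\delta_*-\delta)^{-\alpha_*}$ for some
rational $\alpha_*\ge0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:prefactor}}\label{sec:prefactor}

Fix an integer $\sigma\ge0$. In the next four propositions we write
$P=P_\sigma(\delta)$ and $K=K_\sigma(\delta)$. We take
$(a,b)=(\sigma,0)$ and omit these superscripts. Let
\[
 Y(x,u)^2:=\delta^{2\sigma}|x|^2+|u|^2+\sum_j|F_jx+G_ju|_P^2,
 \qquad Y\ge0.
\]
Since $P$ is a solution,
\begin{equation}\label{eq:bellman}
 H_P(x,u)=2\ip{Px}{Ax+Bu+\delta x}+Y(x,u)^2\ge0,
 \quad\text{with equality if }u=Kx.
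\end{equation}

\begin{proposition}[Admissibility]\label{prop:admissible}
The weight $w_\sigma$ is admissible.
\end{proposition}

\begin{proof}
Let $\gamma$ be a chain with $x_0\ne0$, let $\ell\ge1$, and put
$r:=\pi_{w_\sigma}(\gamma,\ell)\in\R$. Replace $u_k$ by $0$ for
$k\ge k_1$, and recompute the later states. Since $\omega_{w_\sigma}$ is
bounded above, for large $k_1$ this preserves $x_0$ and keeps the price
at most $r$. The new states grow at most geometrically. Thus, with
$\lambda:=2\delta^\ell$, the series
\[
 X:=\sum_k(-\lambda)^{-k}x_k,\qquad U:=\sum_k(-\lambda)^{-k}u_k
\]
converge for large $\delta$. They satisfy $AX+BU=-\lambda X$. Since
$\lambda\ge2\delta$, \eqref{eq:bellman} gives
\begin{equation}\label{eq:test}
 \lambda|X|_P^2\le2(\lambda-\delta)|X|_P^2\le Y(X,U)^2.
\end{equation}

Use the basis of \eqref{eq:diagonal} in $\R^n$. Each coordinate of $X$,
$U$, or $F_jX+G_jU$ is a Laurent series in $\lambda^{-1}$. Unless it
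vanishes identically, its modulus is $\asymp\delta^{-k\ell}$, where $k$
is the first index with a nonzero coefficient. For every $k$ we have
$\omega_{w_\sigma}(x_k,u_k)-k\ell\le r+\ell/2$. Therefore
\eqref{eq:diagonal} gives $Y(X,U)\lesssim\delta^{r+\ell/2}$, and
\eqref{eq:test} gives $|X|_P\lesssim\delta^r$.

If $\ip{x_0}{e_i}\ne0$, the first index for $\ip X{e_i}$ is at most $0$,
so $|\ip X{e_i}|\gtrsim1$. Hence
$|X|_P\gtrsim\delta^{w_\sigma(x_0)}$, and $w_\sigma(x_0)\le r$.
\end{proof}

Call a finite weight $v$ \emph{generated} if every $\xi\ne0$ is a finite
sum $\sum_ix_0^i$, where $\gamma^i=(x_k^i,u_k^i)_k$ are chains and
$\pi_v(\gamma^i,\ell_i)\le v(\xi)$ for some speeds $\ell_i\ge1$.

\begin{proposition}[Chains from the optimal closed loop]\label{prop:generated}
The weight $w_\sigma$ is generated.
\end{proposition}

\begin{proof}
Let $M=M(\delta):=A+BK$. By \eqref{eq:bellman},
\begin{equation}\label{eq:dissipation}
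 -2\ip{Px}{Mx}=2\delta|x|_P^2+Y(x,Kx)^2.
\end{equation}
So the eigenvalues of $M$ have real parts at most $-\delta$, and
Lemma~\ref{lem:dissipative} applies in the inner product defined by $P$.
The ordered moduli of the eigenvalues are semialgebraic in $\delta$. Each
is therefore $\asymp\delta^\ell$ for a rational $\ell\ge1$. Let
$\ell_1<\dots<\ell_p$ be the distinct exponents, and let $E_i(\delta)$ be
the spectral projection for the eigenvalues of order $\delta^{\ell_i}$.
For large $\delta$, these groups are separated by circles whose radii are
rational powers of $\delta$. Hence $E_i$ is real and semialgebraic.

By Lemma~\ref{lem:dissipative}(ii), each sum $E_1+\dots+E_i$ has
$P$-norm at most $2$ for large $\delta$. Thus $E_i$ has $P$-norm at most
$4$. Fix $\xi\ne0$ and $i$, and define
\[
 X_k:=M^kE_i\xi,\qquad U_k:=KX_k,\qquad k\in\Z.
\]
For each fixed $k$, Lemma~\ref{lem:dissipative}(i) gives
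$|X_k|_P\lesssim\delta^{w_\sigma(\xi)+k\ell_i}$. By
\eqref{eq:dissipation},
\begin{equation}\label{eq:Ybound}
 Y(X_k,U_k)\le\bigl(2|X_k|_P|X_{k+1}|_P\bigr)^{1/2}
 \lesssim\delta^{w_\sigma(\xi)+(k+1/2)\ell_i}.
\end{equation}

Let $x_k^i$ and $u_k^i$ be the constant terms of the Puiseux expansions
of $X_k$ and $U_k$. The coefficients of \eqref{eq:system} do not depend
on $\delta$. Hence $X_{k+1}=AX_k+BU_k$ implies
$x_{k+1}^i=Ax_k^i+Bu_k^i$, and $F_jx_k^i+G_ju_k^i$ is the constant term
of $F_jX_k+G_jU_k$. A coordinate with nonzero constant term has modulus
$\gtrsim1$. So \eqref{eq:diagonal} and \eqref{eq:Ybound} imply
\[
 \omega_{w_\sigma}(x_k^i,u_k^i)\le
 w_\sigma(\xi)+\bigl(k+\tfrac12\bigr)\ell_i,\qquad k\in\Z.
\]
The left side is nonnegative unless $(x_k^i,u_k^i)=0$. The sequence
therefore vanishes for sufficiently negative $k$. It is a chain, and its
price at speed $\ell_i$ is at most $w_\sigma(\xi)$. Taking constant terms
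in $\sum_iE_i\xi=\xi$ gives $\sum_ix_0^i=\xi$.
\end{proof}

\begin{proposition}[Comparison]\label{prop:comparison}
If $w$ is admissible and $v$ is generated, then $w\le v$. Consequently,
$w_\sigma$ is the largest admissible weight, and it is the only weight
that is both admissible and generated.
\end{proposition}

\begin{proof}
Suppose that $\Delta:=\max_{x\ne0}(w(x)-v(x))>0$. Among the maximizers,
choose $\xi$ with the least value $r:=v(\xi)$. Weights take finitely many
values, so there is $\varepsilon\in(0,\Delta]$ such that
\begin{equation}\label{eq:strict}
 w(y)\le v(y)+\Delta-\varepsilon\qquad\text{whenever }v(y)<r.
\end{equation}
Let $\gamma$ be a chain with $\pi_v(\gamma,\ell)\le r$, vanishing for
$k<-k_0$, where $k_0\ge1$. For $k\le-1$ we have
$\omega_v(x_k,u_k)\le r+(k+\frac12)\ell<r$. Thus \eqref{eq:strict} gives
\[
 \omega_w(x_k,u_k)\le\omega_v(x_k,u_k)+\Delta-\varepsilon,
 \qquad k\le-1.
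\]
For $k\ge0$ we use $\omega_w\le\omega_v+\Delta$. Increasing the speed by
$\eta>0$ lowers each term of \eqref{eq:price} with $k\ge0$ by at least
$\eta/2$, and raises each remaining finite term by at most $k_0\eta$.
Hence
\[
 w(x_0)\le\pi_w(\gamma,\ell+\eta)
 \le r+\Delta+\max\{-\eta/2,\ k_0\eta-\varepsilon\}<r+\Delta
\]
for small $\eta$. Since $\xi$ is a finite sum of such vectors $x_0$, we
get $w(\xi)<r+\Delta$, a contradiction. The last assertion now follows
from Propositions~\ref{prop:admissible} and \ref{prop:generated}.
\end{proof}

We next pass from the integral cost to the peak. The closed loop may have
modes much faster than $\delta$, so the bound must not involve the gain.

\begin{proposition}[Peak bound]\label{prop:peak}
There is $c>0$, depending only on $n$, $A$, and $F_1,\dots,F_d$, such
that
\[
 C\bigl(\delta,K_\sigma(\delta)\bigr)^2
 \le c\bigl(1+\delta^{1-2\sigma}\norm{P_\sigma(\delta)}\bigr),
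 \qquad\delta\ge1.
\]
\end{proposition}

\begin{proof}
Put $q:=\delta^{2\sigma}$, $p:=\norm P$, $f:=\sum_j\norm{F_j}^2$, and
$M_\delta:=A+BK+\delta I$. The nonnegative quadratic form $H_P$ vanishes
at $(x,Kx)$, so its gradient in the first variable vanishes there. This
reads
\[
 PM_\delta x=-(A^\top+\delta I)Px-qx-\sum_jF_j^\top P(F_j+G_jK)x.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:costate}
 |PM_\delta x|\le(\norm A+\delta)\,p^{1/2}|x|_P+(q+fp)^{1/2}\,Y(x,Kx).
\end{equation}

Let $|\xi|=1$, let $x(t)$ be the closed-loop solution, and set
$z(t):=e^{\delta t}\E x(t)=e^{tM_\delta}\xi$. By \eqref{eq:bellman},
\[
 D(t):=|\xi|_P^2-|z(t)|_P^2=\int_0^tY(z,Kz)^2\,ds.
\]
In particular, $|z(t)|_P\le p^{1/2}$. Convexity of $|\cdot|_P^2$ and
\eqref{eq:costate} give
\begin{align*}
 D(t)&\le2\ip{\xi}{P(\xi-z(t))}\le2\int_0^t|PM_\delta z|\,ds\\
 &\le2t(\norm A+\delta)p+2\bigl((q+fp)\,tD(t)\bigr)^{1/2}.
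\end{align*}
The last term is at most $D(t)/2+2t(q+fp)$. Therefore
\[
 D(t)\le4t\bigl(q+(\norm A+f+\delta)p\bigr).
\]
On the other hand, \eqref{eq:ito}, \eqref{eq:bellman}, and Jensen's
inequality give
\[
 q\int_0^te^{2\delta s}\E|x(s)|^2ds
 \le|\xi|_P^2-e^{2\delta t}\E|x(t)|_P^2\le D(t).
\]
Thus $\mathcal A(\delta,K)\le4+4(\norm A+f+\delta)p/q$, and
Lemma~\ref{lem:kreiss} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefactor}]
\textit{The weight $w_{\rm s}$.}
Adding one constant to $w$, $a$, and $b$ preserves
\eqref{eq:admissible}. By Proposition~\ref{prop:comparison},
$v_\sigma:=w_\sigma-\sigma+\frac12$ is therefore the largest
$(\frac12,\frac12-\sigma)$-admissible weight. Prices are nondecreasing in
$b$. So $v_\sigma$ decreases, as $\sigma\to\infty$, to a weight
$w_{\rm s}$ that dominates every $(\frac12,-\infty)$-admissible weight.

To see that $w_{\rm s}$ is itself admissible, fix $\gamma$, $\ell$, and a
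real number $r>\pi_{w_{\rm s}}^{1/2,-\infty}(\gamma,\ell)$. Since
$v_\sigma\le v_0$, the terms of
$\pi_{v_\sigma}^{1/2,1/2-\sigma}(\gamma,\ell)$ with large $|k|$ are below
$r$, uniformly in $\sigma$. The finitely many other terms converge to
those of $\pi_{w_{\rm s}}^{1/2,-\infty}(\gamma,\ell)$. Hence
$w_{\rm s}(x_0)\le v_\sigma(x_0)\le r$ for large $\sigma$, as required.

\medskip\noindent\textit{Upper bound.}
Let $\alpha_\sigma:=\max\{0,\max v_\sigma\}\in\mathbb Q$. Then
\begin{equation}\label{eq:alphasigma}
 1+\delta^{1-2\sigma}\norm{P_\sigma(\delta)}\asymp\delta^{2\alpha_\sigma}.
\end{equation}
A weight attains its maximum on any fixed basis, so
$\alpha_\sigma\to\alpha$. By \eqref{eq:monotone}, the limit
$P^\circ(\delta):=\lim_{q\to\infty}q^{-1}P(\delta,q)$ exists. The
function
\[
 q_0(\delta):=\inf\bigl\{q\ge1:\
 q^{-1}\norm{P(\delta,q)}\le\norm{P^\circ(\delta)}+\delta^{-1}\bigr\}
\]
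is finite and semialgebraic. So there is an integer $\sigma_0$ with
$q_0(\delta)<\delta^{2\sigma_0}$ for large $\delta$. For such $\delta$
and all $\sigma\ge\sigma_0$, \eqref{eq:monotone} gives
\[
 1+\delta\norm{P^\circ(\delta)}
 \le1+\delta^{1-2\sigma}\norm{P_\sigma(\delta)}
 \le2+\delta\norm{P^\circ(\delta)}.
\]
By \eqref{eq:alphasigma}, $\alpha_\sigma$ is constant for
$\sigma\ge\sigma_0$. Hence $\alpha=\alpha_{\sigma_0}$ is rational, and
\begin{equation}\label{eq:cheap}
 1+\delta\norm{P^\circ(\delta)}\asymp\delta^{2\alpha}.
\end{equation}
Proposition~\ref{prop:peak} with $\sigma=\sigma_0$ gives
$\Chat(\delta)\lesssim\delta^\alpha$.

\medskip\noindent\textit{Lower bound.}
Let $L>\Cad(2\delta)$ and $|\xi|=1$. Choose a control with
$\E|x(t)|^2\le L^2e^{-4\delta t}$ for all $t$. Since $P(\delta,q)$ is a
subsolution, \eqref{eq:ito} and \eqref{eq:monotone} give, for $q\ge1$,
\[
 q^{-1}|\xi|_{P(\delta,q)}^2\le
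 \E\int_0^Te^{2\delta t}\bigl(|x|^2+q^{-1}|u|^2\bigr)dt
 +e^{2\delta T}\norm{P(\delta,1)}\,\E|x(T)|^2.
\]
Let $q\to\infty$ and then $T\to\infty$. We obtain
$\ip{P^\circ(\delta)\xi}{\xi}\le L^2/(2\delta)$. Consequently
\[
 \Cad(2\delta)^2\ge\max\{1,\ 2\delta\norm{P^\circ(\delta)}\}.
\]
Together with \eqref{eq:cheap}, this proves the lower bound in
\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fast}}\label{sec:fast}

By Proposition~\ref{prop:comparison} with $\sigma=0$, the weight
$w_{\rm c}$ exists and equals $w_0$. If a chain has $x_0\ne0$, then
$u_k\ne0$ for some $k\le-1$, so its price is at least $\frac12$. The
weight equal to $\frac12$ on all nonzero vectors is thus admissible.
Hence the matrix $\Lambda$ of $w_{\rm c}$ has rational eigenvalues and
satisfies $\Lambda\succeq\frac12I$.

To obtain the leading term, we replace the shift $\delta I$ by
$\delta\Lambda$.

\begin{proposition}\label{prop:dilated}
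For large $\delta$, there is a solution $\widetilde P(\delta)$ for
$(S,q)=(\delta\Lambda,1)$, and
$\delta^{-\Lambda}\widetilde P(\delta)\delta^{-\Lambda}$ converges to a
positive definite matrix $\Gamma$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the limit in Lemma~\ref{lem:scaling}. Choose $L\ge1$ with
$\Lambda\Pi+\Pi\Lambda\prec2L\Pi$. Then
$\Lambda P_0(s)+P_0(s)\Lambda\preceq2LP_0(s)$ for large $s$. So
$P_0(L\delta)$ is a supersolution for $(\delta\Lambda,1)$. By
Lemma~\ref{lem:riccati}, $\widetilde P(\delta)$ exists and
$\widetilde P(\delta)\preceq P_0(L\delta)$.

Since $\Lambda\succ0$, there is $R>1$ with
$R^\Lambda\Pi R^\Lambda\succ\Pi$. Put
\[
 \bar P(s):=\frac1{\log R}\int_1^RP_0(cs)\,\frac{dc}c,\qquad
 \bar\Pi:=\frac1{\log R}\int_1^Rc^\Lambda\Pi c^\Lambda\,\frac{dc}c.
\]
Then $s^{-\Lambda}\bar P(s)s^{-\Lambda}\to\bar\Pi$, and
\[
 \Lambda\bar\Pi+\bar\Pi\Lambda
 =\frac{R^\Lambda\Pi R^\Lambda-\Pi}{\log R}\succ0.
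\]
Hence there is $\kappa>0$ with
$\Lambda\bar P(s)+\bar P(s)\Lambda\succeq2\kappa\bar P(s)$ for large $s$.
Averaging the subsolution inequalities for $P_0(cs)$ gives
\[
 h_{\bar P(s)}(x,u)+2Rs|x|_{\bar P(s)}^2+|x|^2+|u|^2\ge0.
\]
It follows that $\bar P(\kappa\delta/R)$ is a subsolution for
$(\delta\Lambda,1)$. Therefore
\[
 P_0(\kappa\delta/R)\preceq\bar P(\kappa\delta/R)
 \preceq\widetilde P(\delta)\preceq P_0(L\delta).
\]
By Lemma~\ref{lem:scaling}, the matrix
$\delta^{-\Lambda}\widetilde P(\delta)\delta^{-\Lambda}$ stays between
two positive multiples of $I$. It is semialgebraic, so it converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For small $\tau>0$, write
$Z(\tau):=\widetilde P(1/\tau)=\tau^{-\Lambda}\Gamma(\tau)\tau^{-\Lambda}$,
and let $\widetilde K(\tau)$ be the corresponding gain. The Puiseux
expansion gives $\theta\in(0,1]$ such that
\[
 \Gamma(\tau)=\Gamma+O(\tau^\theta),\qquad
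 \Gamma'(\tau)=O(\tau^{\theta-1}).
\]
We have
$-Z'=\tau^{-1}(\Lambda Z+Z\Lambda)-\tau^{-\Lambda}\Gamma'(\tau)\tau^{-\Lambda}$.
Also, $|x|^2\le c\tau|x|_{Z(\tau)}^2$ because $\Lambda\succeq\frac12I$.
For small $T'$ and any control, put $f(t):=\E|x(t)|^2_{Z(T'-t)}$ for
$0\le t<T'$. Then \eqref{eq:ito} yields
\begin{equation}\label{eq:verification}
 \bigl|f'(t)+\E|u|^2-\E H_{Z(\tau)}(x,u)\bigr|
 \le c\,\tau^{\theta-1}f(t),\qquad\tau=T'-t.
\end{equation}
Here $H$ is formed with $(S,q)=(\tau^{-1}\Lambda,1)$, and $c$ does not
depend on $T'$, $\xi$, or $u$.

\medskip\noindent\textit{Upper bound.}
Take $T'=T$ and $u(t)=\widetilde K(T-t)x(t)$ on $[0,T)$, where the gain
is continuous. Then $H_{Z(\tau)}(x,u)=0$. By \eqref{eq:verification} and
Gronwall's inequality,
\[
 f(t)+\E\int_0^t|u|^2ds\le e^{cT^\theta/\theta}|\xi|_{Z(T)}^2,
 \qquad t<T.
\]
So $u$ is square integrable on $[0,T]$, and
$\E|x(t)|^2\le c(T-t)f(t)\to0$ as $t\uparrow T$. Hence $x(T)=0$ and
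$N(T,\xi)^2\le e^{cT^\theta/\theta}|\xi|_{Z(T)}^2$.

\medskip\noindent\textit{Lower bound.}
Let $u$ be any control with $x(T)=0$, and take $T'>T$. Then $f(T)=0$.
Since $H_{Z(\tau)}\ge0$, \eqref{eq:verification} gives
$f'+c\tau^{\theta-1}f\ge-\E|u|^2$. Multiply by the integrating factor,
integrate over $[0,T]$, and let $T'\downarrow T$. We obtain
\[
 |\xi|_{Z(T)}^2\le e^{cT^\theta/\theta}\,\E\int_0^T|u|^2dt.
\]

The two bounds prove \eqref{eq:fast}. Finally,
$T^{w_{\rm c}(\xi)}T^{-\Lambda}\xi$ tends to the nonzero component of
$\xi$ in the eigenspace of $\Lambda$ for $w_{\rm c}(\xi)$. Likewise,
$T^\beta T^{-\Lambda}$ tends to the orthogonal projection onto the
eigenspace for $\beta$. This gives the two limits.
\end{proof}

\section{Proof of Theorem~\ref{thm:values}}\label{sec:values}

The \emph{extension} of \eqref{eq:system} is the system with state
$(x,u)$ and control $v$, obtained by adding the equation $du=v\,dt$. Its
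diffusion does not contain the control.

\begin{lemma}\label{lem:extension}
If \eqref{eq:system} satisfies \eqref{eq:R}, so does its extension. The
exponent $\alpha$ of the extension is $\beta+\frac12$, where $\beta$
refers to \eqref{eq:system}.
\end{lemma}

\begin{proof}
By induction, the subspaces of the extension are
$\V_{k+1}^+=\V_k\times\R^m$. This proves the first assertion. The chains
of the extension are exactly the sequences
$\gamma^+=((x_k,u_k),u_{k+1})_k$, where $\gamma=(x_k,u_k)_k$ is a chain
of \eqref{eq:system}.

Let $w^+$ be $(\frac12,-\infty)$-admissible for the extension. If
$\gamma$ vanishes for $k<0$, the price of $\gamma^+$ tends to $-\infty$
as $\ell\to\infty$. Since $u_0$ is arbitrary, $w^+(0,u)=-\infty$ for all
$u$. Thus $w^+(x,u)=w(x)+\frac12$ for some weight $w$ on $\R^n$. For any
weight of this form,
\[
 \pi_{w^+}^{1/2,-\infty}(\gamma^+,\ell)=\pi_w^{0,0}(\gamma,\ell)+\tfrac12.
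\]
So $w^+$ is admissible exactly when $w$ is $(0,0)$-admissible, and the
largest choice is $w^+(x,u)=w_{\rm c}(x)+\frac12$.
\end{proof}

Below we specify a weight by its values on a basis; the weight of a
vector is the largest value over its nonzero coordinates. Such a weight
is generated as soon as each basis vector $e$ is the state $x_0$ of a
chain whose price, at some speed, is at most $w(e)$. If it is also
$(0,0)$-admissible, it equals $w_{\rm c}$ by
Proposition~\ref{prop:comparison}.

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Define $\phi(z):=z-\frac12$ for $z>1$, and $\phi(z):=2z$ for
$\frac12<z\le1$. Since $r\ge2$, the orbit
$\mathcal Z:=\{r,\phi(r),\phi(\phi(r)),\dots\}$ lies in $(\frac12,r]$.
Its denominators are bounded, so it is finite. On $\R^{\mathcal Z}$, with
basis $(e_z)$, consider
\[
 dx=u\,dt+Fx\,dW_1+Gu\,dW_2,\qquad
 (Fe_z,Ge_z):=
 \begin{cases}
 (0,\ e_{z-1/2}),&z>1,\\
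 (e_{2z},\ 0),&z\le1.
 \end{cases}
\]
We have $\ker G^k\subset\V_k$, and $G$ is nilpotent, so \eqref{eq:R}
holds. Let $w(e_z):=z$.

Every chain satisfies $x_0=u_{-1}$. Suppose that the $z$-coordinate of
this vector is nonzero. If $z>1$, then $w(Gu_{-1})\ge z-\frac12$, and the
term $k=-1$ of the price is at least $z$. If $z\le1$, the terms $k=-1$
and $k=0$ are at least $\ell/2$ and $2z-\ell/2$, so one of them is at
least $z$. Thus $w$ is $(0,0)$-admissible.

Conversely, take the chain whose only nonzero entries are
$u_{-1}=x_0=e_z$. Its price is $z$ at speed $1$ if $z>1$, and at speed
$2z$ if $z\le1$. Thus $w$ is generated, $w_{\rm c}=w$, and $\beta=r$.
Lemma~\ref{lem:extension} gives the second system.
\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Example 1: no noise.}
Let $F_j=0$ and $G_j=0$, and let $(A,B)$ be controllable. Then
$\V_p=\Ran[B,\dots,A^{p-1}B]$, and prices do not depend on $w$. Let
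$\xi\in\V_p\setminus\V_{p-1}$. Some chain with $x_0=\xi$ has $u_k=0$ for
$k<-p$, and hence $x_k=0$ for $k\le-p$. Every chain with $x_0=\xi$ has
$x_{1-p}\ne0$, and $u_k\ne0$ for some $k\le-p$. The least price at speed
$\ell$ is therefore $(p-\frac12)\ell$ for $(a,b)=(0,0)$, and
$\frac12+(p-\frac32)\ell$ for $(a,b)=(\frac12,-\infty)$. The infima over
$\ell\ge1$ define weights, so
\[
 w_{\rm c}(\xi)=p-\tfrac12,\qquad
 w_{\rm s}(\xi)=
 \begin{cases}-\infty,&p=1,\\ p-1,&p\ge2.\end{cases}
\]
Thus $\alpha=\mu-1$ and $\beta=\mu-\frac12$, as in \cite{QW} and
\cite{Seidman}.

\medskip
\noindent\textbf{Example 2: one weak noise and many speeds.}
Let $p\ge1$ and $\varepsilon\ne0$. With controls $u^1,\dots,u^{p+1}$,
consider
\begin{align*}
 dy_i&=u^i\,dt+\varepsilon u^{i+1}\,dW, &&1\le i\le p,\\
 dz_1&=u^{p+1}\,dt+\varepsilon y_1\,dW,\\
 dz_i&=z_{i-1}\,dt+\varepsilon y_i\,dW, &&2\le i\le p.
\end{align*}
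The spaces $\V_k$ successively acquire the directions
$y_1,\dots,y_p,z_1,\dots,z_p$, so \eqref{eq:R} holds. Define
\[
 g_p:=0,\qquad g_{i-1}:=2g_i+i-\tfrac12,\qquad
 a_i:=g_0-g_i,\qquad b_i:=g_0+i-\tfrac12.
\]
Then $a_0=0$, $a_p=g_0=(p-\frac32)2^p+\frac32$, and $2a_i=a_{i-1}+b_i$.
Give the direction $y_i$ the weight $a_i$, and the direction $z_i$ the
weight $b_i$.

In any chain, the $y_i$-coordinate of $x_0$ is $u^i_{-1}$. If it is
nonzero, the price is at least
$\max\{a_{i-1}+\ell/2,\ b_i-\ell/2\}\ge a_i$. The $z_i$-coordinate of
$x_0$ is $u^{p+1}_{-i}$. If it is nonzero, the price is at least
$a_p+(i-\frac12)\ell\ge b_i$. Both bounds are attained by chains with a
single nonzero control entry, at the speeds $b_i-a_{i-1}\ge1$ and $1$,
respectively. So this weight is $w_{\rm c}$, and $\beta=b_p$.

By Lemma~\ref{lem:extension}, the extension, which has dimension $3p+1$,
satisfies
\[
 \Chat(\delta)\asymp\delta^{\alpha},\qquad
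 \alpha=\bigl(p-\tfrac32\bigr)2^p+p+\tfrac32,
\]
for every $\varepsilon\ne0$. For $\varepsilon=0$, Example~1 gives
$\alpha=p$. For $p=1,2,3$, arbitrarily weak noise thus changes the
exponents $1,2,3$ into $\frac32,\frac{11}2,\frac{33}2$.

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Assume \eqref{eq:R}. We use backstepping, by induction on $n$; the case
$n=0$ is empty. The space $\V_1=\{Bu:G_ju=0\text{ for all }j\}$ is
nonzero, since otherwise every $\V_k$ would vanish. Write $x=z+y$ with
$z\in\V_1$ and $y\in\V_1^\perp$. Choose a linear map $R:\V_1\to\R^m$ with
$BRz=z$ and $G_jR=0$ for all $j$.

The equation for $y$ has the form \eqref{eq:system}, with control
$(z,u)$. By induction on $k$, its subspaces $\bar\V_k$ satisfy
$\V_{k+1}=\V_1\oplus\bar\V_k$. It therefore satisfies \eqref{eq:R}, and
so it satisfies \eqref{eq:lyap} for some $\bar P\succ0$ and some feedback
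$(z,u)=(Ly,\bar Ky)$. For $\eta,g>0$, put
\[
 \zeta:=z-Ly,\qquad|x|_P^2:=|y|_{\bar P}^2+\eta|\zeta|^2,\qquad
 Kx:=\bar Ky-gR\zeta.
\]
The term $-gR\zeta$ affects only the drift of $z$. Hence the left side of
\eqref{eq:lyap} equals $\Phi_\eta(y,\zeta)-2g\eta|\zeta|^2$, where the
quadratic form $\Phi_\eta$ is independent of $g$ and affine in $\eta$.
The form $\Phi_0(y,0)$ is negative definite, and so is $\Phi_\eta(y,0)$
for small $\eta$. Fixing such an $\eta$ and taking $g$ large gives
\eqref{eq:lyap}. By \eqref{eq:ito},
$C(\delta,K)^2\le\norm P\norm{P^{-1}}$.

Now suppose that \eqref{eq:R} fails, and let $Q$ be the orthogonal
projection onto $\V_n^\perp$. Since $\V_{n+1}=\V_n$, the vector
$Q(Ax+Bu)$ vanishes whenever $Qx$ and all $Q(F_jx+G_ju)$ vanish. By
linearity, there is $c$ such that
\[
 |Q(Ax+Bu)|\le c|Qx|+c\Bigl(\sum_j|Q(F_jx+G_ju)|^2\Bigr)^{1/2}.
\]
Thus $h_Q(x,u)\ge-(2c+c^2)|Qx|^2$. By \eqref{eq:ito}, every control gives
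$\E|Qx(t)|^2\ge e^{-(2c+c^2)t}|Q\xi|^2$. Both remaining assertions
follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
Let $P$ be a supersolution with gain $K$. If $Px=0$, then
$0\ge H_P(x,Kx)\ge q|x|^2$. So $P\succ0$. Define $\cL$ by
$\ip{\cL(X)x}{x}=h_X(x,Kx)+2\ip{Xx}{Sx}$. By It\^o's formula for the
closed loop with $A$ replaced by $A+S$, the maps $e^{t\cL}$ preserve
order. Since $\cL(P)\preceq-qI\preceq-cP$ for some $c>0$, we have
$0\preceq e^{t\cL}(P)\preceq e^{-ct}P$. Hence $e^{t\cL}$ decays
exponentially, and $-\cL^{-1}=\int_0^\infty e^{t\cL}dt$ preserves order.

The matrix $P_K:=-\cL^{-1}(qI+K^\top K)$ is a supersolution, with
$H_{P_K}(x,Kx)=0$. Any subsolution $P'$ satisfies
$-\cL(P')\preceq qI+K^\top K\preceq-\cL(P)$. Therefore
$P'\preceq P_K\preceq P$. This proves comparison and uniqueness.

For $P\succeq0$, the strictly convex function $H_P(x,\cdot)$ has a unique
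minimizer $K(P)x$, and $K(P)$ is continuous in $P$. So the set of
supersolutions is closed and has an element $P$ of least trace. For
$K=K(P)$, the inequality $P_K\preceq P$ forces $P_K=P$. Thus
$\min_uH_P(x,u)=H_P(x,Kx)=0$, and $P$ is a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dissipative}]
(i) Put the restriction of $M$ in upper triangular form $(m_{ij})$ in an
orthonormal basis. The matrix $-(M+M^*)$ of this restriction is positive
semidefinite, with diagonal entries at most $2b$. Hence $|m_{ij}|\le2b$
for all $i,j$, and the norm is at most $2nb$. The same argument applies
to $M^{-1}$, which is also dissipative.

(ii) Let $E$ be the projection, $\rho:=\sqrt{ab}$, and
$J:=\rho(\rho-M)^{-1}$. Dissipativity gives $\norm J\le1$. Moreover,
\[
 I-J=-\rho^{-1}JM,\qquad J=-\rho(I-J)M^{-1}.
\]
By (i), the norm of $I-J$ on $\Ran E$ and the norm of $J$ on $\ker E$ are
at most $4n\sqrt{a/b}\le\frac15$. The identity $E=J+(I-J)E-J(I-E)$ gives
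$\norm E\le1+\frac15\norm E+\frac15(1+\norm E)$. Thus $\norm E\le2$.
\end{proof}

\end{document}
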